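# MINIMAX RATES FOR HIGH-DIMENSIONAL K-REGRESSION WITH STRATA OF FIXED SIZE

Claude

*Autonomous unpublished manuscript*

*Abstract:* A K-regression model divides $M$ strata into $K$ latent groups, each with an $s$-sparse coefficient vector in $\mathbb R^p$. We determine how well these vectors can be estimated when each stratum has a fixed number $T$ of observations. Membership may depend on the covariates in an unknown way, and the errors are martingale differences with bounded conditional variances and unknown stratum-specific laws. We assume that $K$ is bounded, that the coefficient vectors are bounded and uniformly affinely independent, and that the covariates satisfy density and overlap bounds with a sufficiently large fixed constant. For $2\le K<p$ and $s\ge2$, we show the following: (i) if $T\le2$, the model is not identified; (ii) if $T\ge3$, the minimax rate is $\{s\log(ep/s)/M\}^{1/\kappa}$, where $\kappa=\max(2,K+3-2^T)$; and (iii) if $T\ge3$ and $K<2^T$, the strata are identically distributed, the active part of the model is fixed and $\log p=o(M)$, then a refitted estimator selects the true supports and is asymptotically normal. Thus three observations per stratum permit consistency for any fixed number of groups, and the parametric rate is attainable exactly when $T\ge\max\{3,\log_2(K+1)\}$.

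*Key words and phrases:* Grouped fixed effects, incidental parameters, irregular identification, K-regression, minimax rate, short panels, sparsity.

## 1. Introduction

Economic data sets often contain many strata, such as firms or community-years, with few observations in each. Separate regressions cannot be fitted, and a pooled regression ignores heterogeneity. Latent group models offer a compromise (Bonhomme and Manresa (2015); Su, Shi and Phillips (2016)). Huang et al. (2023) developed a high-dimensional version, K-regression, in which each group has its own sparse coefficient vector. They motivate it by very small strata, down to a single observation, and by its robustness relative to a classical mixture model.

Their theory does not reach such strata. It recovers every group label, which requires the smallest stratum size to diverge. The recent analysis of Zhu, Jin and Han (2026) also needs growing strata. When the size is fixed, estimators that optimize over the labels are in general inconsistent (Bryant and Williamson (1978); Bonhomme and Manresa (2015)). This leaves open how small the strata can be before pooling fails, and what accuracy is possible at each size.

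Several lines of work treat fixed stratum sizes. Nonparametric mixtures can be identified from three conditionally independent measurements under rank conditions (Hall and Zhou (2003); Allman, Matias and Rhodes (2009); Kasahara and Shimotsu (2009)). These results attach one distribution to each group, and do not cover error laws that change from stratum to stratum. Chamberlain (1992) and Bonhomme (2012) remove incidental parameters by projection when enough moment conditions exist. Khan and Tamer (2010) and Graham and Powell (2012) show in other models that identification from a thin set of covariate values produces slow rates. To our knowledge, the minimax rate for latent group slopes with unknown membership probabilities and stratum-specific error laws has not been determined.

We determine it under the conditions of Section 3.1. The main ones are continuous covariates with overlap between groups, martingale difference errors, and a bounded number of affinely independent coefficient vectors. For $T\ge3$, the rate is

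$$
\left\{\frac{s\log(ep/s)}{M}\right\}^{1/\max(2,\;K+3-2^T)},
$$

with no logarithmic gap between the bounds. This has three consequences. First, three observations per stratum suffice for consistency, whereas two do not. Second, $T$ observations support up to $2^T-1$ groups at the parametric rate, and each further group lowers the exponent, to $1/3,1/4,\ldots$. Third, in the parametric regime, valid tests are possible without estimating any label. These results concern statistical accuracy. Our estimator searches over supports, and we do not claim that it is fast.

Section 2 presents the model and the estimator, Section 3 states the results, and Section 4 discusses their scope. All proofs are in Section 5.

## 2. Models and Estimators

### 2.1. K-regression with small strata

We observe

$$
Y_m=X_m\alpha_{g_m}+\epsilon_m\in\mathbb R^T,\qquad m=1,\ldots,M, \tag{2.1}
$$

where $X_m$ is $T\times p$ and $g_m\in\{1,\ldots,K\}$ is unobserved. The triples $(X_m,g_m,\epsilon_m)$ are independent but need not be identically distributed. In particular, the labels may be fixed parameters.

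Fix $0<b<B$ and an upper bound $\bar K\ge K$. Let $\Theta_J$ consist of the tuples $a=(a_1,\ldots,a_J)$ of vectors in $\mathbb R^p$ such that

$$
\|a_k\|_0\le s,\qquad \|a_k\|\le B,\qquad \Big\|\sum_k t_ka_k\Big\|\ge b\|t\|\quad\text{whenever }\sum_kt_k=0 .
$$

The last condition is uniform affine independence. It holds, for example, if each group has a coefficient of size at least $b$ on a covariate that no other group uses. We assume $\alpha\in\Theta_K$.

The loss is the Hausdorff distance $d_H(a,a')$ between the sets $\{a_k\}$ and $\{a'_k\}$. Vectors in one tuple are at least $\sqrt2b$ apart. Hence, if $d_H(a,a')<b/\sqrt2$, the tuples have the same length and, after relabelling, $d_H(a,a')=\max_k\|a_k-a_k'\|$. Put

$$
N=2^T,\quad \nu_J=(J+1-N)_+,\quad \kappa_J=2+\nu_J,\quad \Lambda=s\log(ep/s),\quad \delta_J=(\Lambda/M)^{1/\kappa_J}.
$$

### 2.2. Moment conditions

Let $\mathcal Q$ be the $N$-dimensional space of *multi-affine* polynomials on $\mathbb R^T$, those of degree at most one in each variable. We identify $q\in\mathcal Q$ with its coefficient vector, so that

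$$
q(y)=q^\top\Phi(y),\qquad \Phi(y)=\Big(\prod_{t\in S}y_t\Big)_{S\subseteq\{1,\ldots,T\}} .
$$

Suppose that, given $(X_m,g_m)$, the errors are martingale differences with conditional variances at most $\sigma^2$. Conditioning successively on the past gives

$$
\begin{aligned}
E\{\Phi(Y_m)\mid X_m,g_m\}&=\Phi(X_m\alpha_{g_m}),\\
E\{\|\Phi(Y_m)\|^2\mid X_m,g_m\}&\le(1+\sigma^2+\|X_m\alpha_{g_m}\|^2)^T .
\end{aligned}\tag{2.2}
$$

Thus any $q$ that vanishes at $X_m\alpha_1,\ldots,X_m\alpha_K$ has $E\{q(Y_m)\mid X_m\}=0$, whatever the label.

The matrix with columns $\Phi(X_m\alpha_k)$ is a Hadamard extension, which generically has full column rank when $K\le N$ (Gordon and Schulman (2021)). If $K<N$, a nonzero $q$ exists at every design. If $K\ge N$, it exists only at exceptional designs. We show that designs admitting such a $q$ to accuracy $\delta$ have probability of order $\delta^{\nu_K}$. The rate then solves $M\delta^{\nu_K}\delta^2=\Lambda$.

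### 2.3. Estimator

We combine pairwise tests, following Le Cam (1973) and Birgé (2006). The construction uses positive constants $L,C_0,\eta$ and $\lambda$. Below, $|A|$ is the Lebesgue measure of $A$, and matrix norms are Frobenius norms.

Take two candidates with $D=d_H(a,a')>0$. Name them so that $D=\min_j\|a_i'-a_j\|$ for some $i$. Let the columns of $V\in\mathbb R^{p\times d}$ be an orthonormal basis of the span of all their vectors. Define $A$ as the set of $z\in\mathbb R^{T\times d}$ with $\|z\|\le1/L$ for which some $q\in\mathcal Q$ satisfies

$$
\|q\|\le C_0,\qquad |q(zV^\top a_k)|\le\eta D,\qquad q(zV^\top a_k')\ge D\,I(k=i)-\eta D\quad\text{for all }k. \tag{2.3}
$$

Let $q_z$ be the solution of least norm. The set $A$ is compact, and $z\mapsto q_z$ is semialgebraic, hence measurable. Put

$$
\zeta_m=I(X_mV\in A)\,q_{X_mV}(Y_m)-\frac{D|A|}{2L}.
$$

We say that $a'$ beats $a$ if $\sum_m\psi(\lambda D\zeta_m)>0$, and that $a$ beats $a'$ otherwise. Here $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ is the influence function of Catoni (2012).

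For $J\le\bar K$, let $\Gamma_J$ be a maximal $\delta_J$-separated subset of $(\Theta_J,d_H)$, and let $\Gamma=\bigcup_J\Gamma_J$. The estimator is

$$
\widehat\alpha\in\operatorname*{argmin}_{a\in\Gamma}\Delta(a),\qquad \Delta(a)=\max\{d_H(a,a'):a'\in\Gamma\text{ beats }a\}, \tag{2.4}
$$

with $\max\emptyset=0$. Its length is denoted by $\widehat K$.

## 3. Theoretical Results

### 3.1. Notation and conditions

Let $\bar P$ be the average over $m$ of the laws of $(X_m,g_m,Y_m)$, with expectation $\bar E$. Unless otherwise indicated, $c$ and $C$ are positive constants that depend only on $(T,\bar K,b,B,L,\sigma)$ and may change between occurrences. We impose two conditions.

**(C1)** Let $V$ have $d\le2\bar K+1$ orthonormal columns and at most $(2\bar K+1)s$ nonzero rows. For every such $V$, every Borel set $A\subseteq\mathbb R^{T\times d}$ and every $k\le K$,

$$
\bar P(XV\in A,\,g=k)\ge L^{-1}\big|A\cap\{\|z\|\le1/L\}\big|,\qquad \bar P(XV\in A)\le L\int_Ae^{-\|z\|/L}dz .
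$$

**(C2)** Given $X_m,g_m,\epsilon_{m1},\ldots,\epsilon_{m,t-1}$, the error $\epsilon_{mt}$ has mean zero and variance at most $\sigma^2$.

Let $\mathcal P_K$ be the class of models (2.1) that satisfy these conditions and have $\alpha\in\Theta_K$.

In each fixed dimension, centered log-concave densities with identity covariance have a common exponential envelope and a common positive lower bound near the origin (Kim and Samworth (2016, Theorem 2)). Suppose, then, that each $\operatorname{vec}(X_m)$ is centered and log-concave, with covariance eigenvalues bounded away from zero and infinity. Condition (C1) holds for large $L$ if the labels are fixed and each group contains a fixed positive fraction of the strata. It also holds if the labels are drawn with arbitrary probabilities $\pi_{mk}(X_m)$ bounded away from zero. The design laws may differ across strata, and the rows may be dependent. Discrete covariates and intercepts are excluded. Condition (C2) allows heteroskedasticity, skewness and heavy tails.

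### 3.2. Minimax rates

**Theorem 1 (Upper bound).** *Let $T\ge3$, $1\le K\le\bar K$ and $1\le s\le p$. There are $C_0,\eta,\lambda$, depending only on $(T,\bar K,b,B,L,\sigma)$, such that for all $M$ and all $x\ge C$,*

$$
\sup_{\mathcal P_K}P\{d_H(\widehat\alpha,\alpha)>x\delta_K\}\le\exp(-c\Lambda x^{\kappa_K}).
$$

*If $M\ge C\Lambda$, then also $\sup_{\mathcal P_K}P(\widehat K\ne K)\le e^{-cM}$.*

The estimator uses $s$ and the constants defining the model, but it adapts to $K$. The next theorem shows that its rate cannot be improved, even when $K$ and the covariate law are known.

**Theorem 2 (Lower bound).** *Let $T\ge3$, $2\le K\le\bar K$, $K<p$ and $2\le s\le p$. Let $L$ exceed a constant depending on $(T,\bar K,b,B,\sigma)$. Then*

$$
\inf_{\widehat a}\sup_{\mathcal P_K}P\{d_H(\widehat a,\alpha)\ge c\min(1,\delta_K)\}\ge2/5 .
$$

*The bound holds in each of the following submodels with identically distributed strata.*

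*(a) Given $(X,g)$, the errors are independent and uniformly sub-Gaussian.*

*(b) The entries of $X$ are independent standard normal variables, and $|K\,P(g=k\mid X)-1|\le\omega$. Given $(X,g)$ and a latent stratum type, the errors are independent, with mean zero and densities between $(1-\omega)f$ and $(1+\omega)f$. Here $f(y)=\sigma^{-1}e^{-2|y|/\sigma}$, the number $\omega\in(0,1/2]$ is arbitrary, and $c$ also depends on $\omega$.*

Part (b) holds at every fixed noise level. When $K\ge2^T$, the parametric rate is therefore lost in arbitrarily small fixed neighborhoods of an ordinary mixture of regressions with Laplace errors.

**Theorem 3 (One or two observations).** *Let $T\le2$, with $K,s,p,L$ as in Theorem 2. There are two models in $\mathcal P_K$ that give the data the same distribution for every $M$ and whose coefficients satisfy $d_H(\alpha,\alpha')\ge c$.*

Integrating the tail bound in Theorem 1 and using $d_H\le2B$ gives the following summary.

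**Corollary 1.** *For $K,s,p,L$ as in Theorem 2, uniformly in $M$, $s$ and $p$,*

$$
\inf_{\widehat a}\sup_{\mathcal P_K}E\,d_H(\widehat a,\alpha)\asymp
\begin{cases}
1,&T\le2,\\
\min\{1,(\Lambda/M)^{1/2}\},&T\ge3,\ K<2^T,\\
\min\{1,(\Lambda/M)^{1/(K+3-2^T)}\},&T\ge3,\ K\ge2^T .
\end{cases}
$$

The middle line is the usual rate for sparse regression with known groups (Raskutti, Wainwright and Yu (2011)). Table 1 lists some exponents.

Table 1. The exponent of $\Lambda/M$ in the minimax rate.

| | $K=7$ | $K=8$ | $K=15$ | $K=16$ | $K=20$ | $K=32$ |
|---|---|---|---|---|---|---|
| $T=3$ | 1/2 | 1/3 | 1/10 | 1/11 | 1/15 | 1/27 |
| $T=4$ | 1/2 | 1/2 | 1/2 | 1/3 | 1/7 | 1/19 |
| $T=5$ | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/3 |

**Remark 1.** Suppose that there are $M_T$ strata of each size $T$ in a fixed range $3\le T\le\bar T$, and that each nonempty size class satisfies (C1) and (C2). For given $K$, the minimax rate is the smallest of the rates of the separate classes. For the upper bound, apply Theorem 1 to the best class. For the lower bound, add the divergences (5.5) over the classes.

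### 3.3. Inference after selection

Let $T\ge3$ and $K<2^T$, and put $t_M=(\Lambda/M)^{1/4}$. Define $\widehat S_k=\{j:|\widehat\alpha_{kj}|>t_M\}$ and $\widehat S=\bigcup_k\widehat S_k$. Let $\Phi_a$ be the matrix with columns $\Phi(Xa_k)$, and let $G_a=\Phi_a^\top\Phi_a$. The residual

$$
\rho(X,Y;a)=\{\det(G_a)I_N-\Phi_a\operatorname{adj}(G_a)\Phi_a^\top\}\Phi(Y)
$$

is a polynomial in $a$. By (2.2), it has conditional mean zero at $a=\alpha$.

We use a kernel minimum distance criterion, as in Lavergne and Patilea (2013). Let $\mathcal K(x,x')=\exp(-\|x-x'\|^2)$, with reproducing kernel Hilbert space $\mathcal H$, and set

$$
\Psi_m(a)=\rho(X_m,Y_m;a)\,\mathcal K(X_{m,\widehat S},\cdot)\in\mathcal H^N,\qquad\bar\Psi=M^{-1}\sum_m\Psi_m .
$$

Let $\widetilde\alpha$ minimize $\|\bar\Psi(a)\|$ subject to $\operatorname{supp}(a_k)\subseteq\widehat S_k$ and $\|a_k-\widehat\alpha_k\|\le t_M$ for all $k$. If this set is empty, keep $\widehat\alpha$. Write $\widetilde\theta$ for the selected coordinates of $\widetilde\alpha$, and $\widehat{\mathcal J}$ for the derivative of $\bar\Psi$ in these coordinates at $\widetilde\alpha$. Finally, put

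$$
\widehat\Sigma=M^{-1}\sum_m\widehat\phi_m\widehat\phi_m^\top,\qquad \widehat\phi_m=(\widehat{\mathcal J}^*\widehat{\mathcal J})^{-1}\widehat{\mathcal J}^*\Psi_m(\widetilde\alpha).
$$

**Theorem 4.** *Let $T\ge3$ and $K<2^T$, and consider models in $\mathcal P_K$ with identically distributed strata. Let $M\to\infty$ with $\log p=o(M)$. Keep fixed $s$, the supports $S_k$ of the $\alpha_k$, the vector $\theta$ of nonzero coefficients, and the law of $(X_S,g,\epsilon)$, where $S=\bigcup_kS_k$. After relabelling the estimated groups, the following hold.*

*(i) With probability tending to one, $\widehat K=K$ and $\widehat S_k=S_k$ for all $k$.*

*(ii) $\sqrt M(\widetilde\theta-\theta)\xrightarrow{D}\mathcal N(0,\Sigma)$ for some $\Sigma$, and $\widehat\Sigma\to\Sigma$ in probability.*

*(iii) If $\mathcal B$ has $r$ rows, $\mathcal B\theta=0$ and $\mathcal B\Sigma\mathcal B^\top$ is nonsingular, then*

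$$
M(\mathcal B\widetilde\theta)^\top(\mathcal B\widehat\Sigma\mathcal B^\top)^{-1}(\mathcal B\widetilde\theta)\xrightarrow{D}\chi^2_r .
$$

This is a counterpart, for strata of fixed size, of Corollary 1 and Theorem 4 of Huang et al. (2023). The covariance $\Sigma$ accounts for the unknown labels and need not equal the oracle covariance.

## 4. Conclusion

Under (C1), (C2) and uniform affine independence, the cost of not knowing the groups is determined by comparing $K$ with $2^T$. For $T\ge3$, there is no loss of rate when $K<2^T$. Otherwise the coefficients remain estimable from a thin set of designs, at the exact rate in Corollary 1.

Three questions remain open. First, the lower bounds let the error laws depend on the design. A common error variance would supply more moment conditions and may change the exponent. Second, our constants depend on $\bar K$ and $T$, so growing numbers of groups are not covered. Third, polynomial-time methods may need more data, as the evidence for sparse mixed regression suggests (Arpino and Venkataramanan (2023)).

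## 5. Supplementary Material: Proofs

### 5.1. Two volume bounds

For $U=(u_1,\ldots,u_K)\in\mathbb R^{T\times K}$, let

$$
\gamma(U)=\min_{q\in\mathcal Q,\ \|q\|=1}\Big\{\sum_kq(u_k)^2\Big\}^{1/2}.
$$

If $K\ge N$, this is the $N$th singular value of the matrix with columns $\Phi(u_k)$. Taking $q=1$ shows that $\gamma(U)\le\sqrt K$. For $q\in\mathcal Q$, write $q=q^{(1)}y_1+q^{(0)}$, where $q^{(1)}$ and $q^{(0)}$ do not involve $y_1$.

**Lemma 1.** *If $K\ge N$, then for all $R\ge1$ and $\tau>0$,*

$$
\big|\{U\in[-R,R]^{T\times K}:\gamma(U)\le\tau\}\big|\le CR^{TK}\tau^{K+1-N}.
$$

*Proof.* Since $\|q(R\,\cdot)\|\ge\|q\|$, we have $\gamma(RU)\ge\gamma(U)$. It therefore suffices to treat $R=1$, and we may assume that $\tau$ is small.

Put $\vartheta=1-1/K$. Every nonzero multi-affine polynomial $h$ in $j\le T$ variables satisfies

$$
\int_{[-1,1]^j}|h|^{-\vartheta}\le C\|h\|^{-\vartheta}. \tag{5.1}
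$$

Indeed, $\int_{-1}^1|h^{(1)}y_1+h^{(0)}|^{-\vartheta}dy_1\le C\max(|h^{(1)}|,|h^{(0)}|)^{-\vartheta}$. Keep whichever of the two polynomials has the larger coefficient norm, and use induction on $j$.

Suppose $\gamma(U)\le\tau$, with minimizer $q_*$. The polynomials $q=tq_*+e$ with $1\le t\le2$, $e\perp q_*$ and $\|e\|\le\tau$ fill a set of volume $c\tau^{N-1}$. Each has $1\le\|q\|\le3$ and $\max_k|q(u_k)|\le C\tau$. Write $q=h+x$, where $x$ is the constant term. Then $|x|\le C\tau+\sqrt N\|h\|$, so $\|h\|\ge c$. By Fubini's theorem,

$$
c\tau^{N-1}|\{U:\gamma(U)\le\tau\}|\le\int_{c\le\|h\|\le3}\int_{\mathbb R}\big|\{u\in[-1,1]^T:|h(u)+x|\le C\tau\}\big|^K\,dx\,dh .
$$

Fix $h$. After permuting the variables, $\|h^{(1)}\|\ge c$. For fixed values of the last $T-1$ coordinates, consider the length of the set of first coordinates in $[-1,1]$ with $|h+x|\le C\tau$. As a function of $x$, this length is at most $C\tau/|h^{(1)}|$ and has integral at most $C\tau$. Its $L^K$ norm is therefore at most $C\tau|h^{(1)}|^{-\vartheta}$. By Minkowski's integral inequality and (5.1), the inner integral above is at most $C\tau^K$. ∎

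The next lemma gives a matching lower bound near any zero configuration of one particular cubic.

**Lemma 2.** *Let $T\ge3$, $J\le\bar K$ and $q_0(y)=y_1y_2y_3$. For $R,\eta>0$ there is $c_{R,\eta}>0$ with the following property. Let $u_1^0,\ldots,u_J^0$ be zeros of $q_0$ of norm at most $R$, and let $0\le\tau\le1$. Consider the tuples $(u_1,\ldots,u_J)$ with $\max_k\|u_k-u_k^0\|\le\eta$ for which some $q\in\mathcal Q$ has*

$$
\|q-q_0\|\le\eta,\qquad\max_k|q(u_k)|\le\tau .
$$

*They form a set of measure at least $c_{R,\eta}\tau^{\nu_J}$, where $0^0=1$.*

*Proof.* The admissible tuples $(u_k^0)$ form a compact set. Applying the claim with $\eta/2$ to a finite $\eta/2$-net of this set reduces the proof to a single tuple. Constants in this proof may depend on that tuple and on $\eta$.

Let $O_k$ be the open ball of radius $\eta$ about $u_k^0$. The polynomial $q_0$ takes both signs on each $O_k$. Hence there are $r\in(0,\eta)$ and balls $O_k^\pm\subset O_k$ such that $\pm q\ge r$ on $O_k^\pm$ whenever $\|q-q_0\|\le r$. These polynomials are uniformly Lipschitz on $O_k$. Integrating along parallel segments from $O_k^-$ to $O_k^+$ gives

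$$
|\{u\in O_k:|q(u)|\le\tau\}|\ge c\tau\qquad\text{whenever }\|q-q_0\|\le r. \tag{5.2}
$$

Choose $h\in\mathcal Q$ within $r/4$ of $q_0$ with a nonzero coefficient on $y_1\cdots y_T$. The set $O_k\cap\{h^{(1)}\ne0\}$ is open and dense in $O_k$, and $\partial h/\partial y_1\ne0$ on it. Its image under $h$ therefore contains an open dense subset of $(-r,r)$. Also, each irreducible factor of $h^{(1)}$ divides $h^{(0)}-t$ for at most one real $t$. We can thus choose $|t|<r/4$ such that $q_*=h-t$ has two properties:

- $q_*^{(1)}$ and $q_*^{(0)}$ are coprime;
- every $O_k$ contains a zero of $q_*$ at which $q_*^{(1)}\ne0$.

Suppose $q\in\mathcal Q$ vanishes on $O_k\cap\{q_*=0\}$. This set contains the graph $y_1=-q_*^{(0)}/q_*^{(1)}$ over an open set, so $q^{(1)}q_*^{(0)}=q^{(0)}q_*^{(1)}$ identically. By coprimality, $q_*^{(1)}$ divides $q^{(1)}$. The quotient is constant, because $q_*^{(1)}$ already has degree one in each of $y_2,\ldots,y_T$. Hence $q$ is a scalar multiple of $q_*$.

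It follows that, for each $k$, the vectors $\Phi(u)$ with $u\in O_k\cap\{q_*=0\}$ span the hyperplane $q_*^\perp$. Put $J_0=\min(J,N-1)$. We can successively choose zeros $u_k^*\in O_k$ of $q_*$, for $k\le J_0$, with linearly independent $\Phi(u_k^*)$.

For $(u_1,\ldots,u_{J_0})$ in a small neighborhood of these points, let $q$ be the projection of $q_*$ on the orthogonal complement of $\Phi(u_1),\ldots,\Phi(u_{J_0})$. Then $q$ vanishes at $u_1,\ldots,u_{J_0}$, and $\|q-q_0\|\le r$ by continuity. By (5.2), each of the remaining $J-J_0=\nu_J$ points can be chosen in a set of measure at least $c\tau$. Fubini's theorem completes the proof. ∎

### 5.2. Separating two candidates

**Lemma 3.** *Let $T\ge3$. There is a constant $C_0$ such that, for every $\eta\in(0,1)$, the set $A$ defined by (2.3) satisfies $|A|\ge c_\eta D^{\nu_J}$. Here $J$ is the length of $a$, and $c_\eta>0$ depends only on $\eta$ and the fixed constants. If $J<N$, the bound remains true when (2.3) also requires $q(zV^\top a_k)=0$ for all $k$.*

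*Proof.* Use the coordinates given by $V$, so that all vectors lie in $\mathbb R^d$ with $d\le2\bar K$. Let $\Pi_k(\beta)$ be the $k$th barycentric coordinate of the orthogonal projection of $\beta$ on the affine hull of $a$. These functions are affine, have gradients of norm at most $1/b$, and satisfy $\Pi_k(a_j)=I(j=k)$ and $\sum_k\Pi_k=1$. Define $\Pi'_k$ in the same way for $a'$.

We first isolate $a_i'$ by a product of three affine functions, in the spirit of uniqueness arguments for three-way arrays (Kruskal (1977)). Choose $j$ with $\Pi_j(a_i')\ge1/J$, and define the affine map $\ell^0:\mathbb R^d\to\mathbb R^T$ by

$$
\ell^0(\beta)=\left(\frac{D\,\langle a_i'-a_j,\beta-a_j\rangle}{\|a_i'-a_j\|^2\,\Pi_j(a_i')},\ \Pi_j(\beta),\ \Pi_i'(\beta),\ 0,\ldots,0\right).
$$

Its coefficients are bounded by $C$, because $\|a_i'-a_j\|\ge D$. By construction,

$$
q_0\{\ell^0(a_k)\}=0,\qquad q_0\{\ell^0(a_k')\}=D\,I(k=i)\qquad\text{for all }k. \tag{5.3}
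$$

Now consider the evaluation map $\ell\mapsto(\ell(a_k))_{k\le J}$ on the space of affine maps. It is linear and bounded, and it has the bounded right inverse $U\mapsto\sum_k\Pi_k(\cdot)u_k$. It is therefore onto, with nonzero singular values in $[1/C,C]$.

Apply Lemma 2 at $u_k^0=\ell^0(a_k)$, with a small $\eta_1$ and with $\tau=\eta_1D$. If $J<N$, use $\tau=0$ instead. Pull the resulting set back by the pseudoinverse of the evaluation map, centered at $\ell^0$, and add a ball of radius $\eta_1$ in the kernel. This gives a set of affine maps of measure at least $c_{\eta_1}D^{\nu_J}$. Each member $\ell$ has an associated $q$ with

$$
\|\ell-\ell^0\|\le C\eta_1,\qquad\|q-q_0\|\le\eta_1,\qquad\max_k|q\{\ell(a_k)\}|\le\tau .
$$

The polynomial $q\circ\ell-q_0\circ\ell^0$ is $C\eta_1$-Lipschitz on the ball of radius $B$, and its absolute value at each $a_k$ is at most $\eta_1D$. Every $a_k'$ is within $D$ of a vector of $a$. Hence, by (5.3),

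$$
\big|q\{\ell(a_k')\}-D\,I(k=i)\big|\le C\eta_1D .
$$

Take $\eta_1=\eta/C$ with $C$ large.

Write $\ell(\beta)=W\beta+w$. The constant terms $w$ lie in a bounded set. By Fubini's theorem, for some $w$ the corresponding matrices $W$ have measure at least $c_\eta D^{\nu_J}$. They satisfy $\|W\|\le C$. Then $z=W/(CL)$ and the multi-affine polynomial $y\mapsto q(CLy+w)$ satisfy (2.3), with a bound $C_0$ that does not depend on $\eta$. ∎

### 5.3. Proof of Theorem 1

*Step 1: one test.* Fix $a,a',V$ and $A$ as in Section 2.3. Let $h$ be a unit vector in the span of $V$ and one of the $\alpha_k$. If $h$ is outside the span of $V$, add one column to $V$ and integrate the upper bound in (C1) over that column. In either case,

$$
\bar E\{I(XV\in A)(1+\|Xh\|)^{2T}\}\le C|A| .
$$

Together with (2.2), this gives $\bar E\zeta^2\le C_2|A|$.

Suppose $\|\alpha_k-\beta\|\le\eta D$, where $\beta$ is a vector of $a$ or $a'$, and let $h$ be the direction of $\alpha_k-\beta$. On $\{XV\in A\}$,

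$$
|q_{XV}(X\alpha_k)-q_{XV}(X\beta)|\le C\eta D(1+\|Xh\|)^T .
$$

By (2.2), (2.3) and the lower bound in (C1), we obtain

$$
\bar E\{I(XV\in A)q_{XV}(Y)\}\
\begin{cases}
\le C_1\eta D|A|,&\text{if }d_H(\alpha,a)\le\eta D,\\
\ge D|A|/L-C_1\eta D|A|,&\text{if }d_H(\alpha,a')\le\eta D .
\end{cases}
$$

In the second case, the term $D|A|/L$ comes from a true group whose coefficient is within $\eta D$ of $a_i'$. Neither $C_1$ nor $C_2$ depends on $\eta$. Choose $\eta\le1/(4LC_1)$. Then $\bar E\zeta\le-D|A|/(4L)$ in the first case, and $\bar E\zeta\ge D|A|/(4L)$ in the second.

We have $e^{\pm\psi(x)}\le1\pm x+x^2/2$. Take $\lambda=1/(4LC_2)$. By independence and Markov's inequality, a candidate within $\eta D$ of $\alpha$ loses with probability at most

$$
\exp\left\{-M\left(\frac{\lambda D^2|A|}{4L}-\frac{\lambda^2D^2C_2|A|}{2}\right)\right\}\le\exp(-cMD^2|A|).
$$

If both candidates have length $K$, Lemma 3 bounds this by $\exp(-cMD^{\kappa_K})$. If their lengths differ, then $D\ge b/\sqrt2$, and the bound is $e^{-cM}$.

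*Step 2: all tests.* Write $\delta=\delta_K$ and $\kappa=\kappa_K$. We may assume $x\delta\le2B$, since $d_H\le2B$. For large $x$, this makes $\delta$ small and $M/\Lambda$ large. Choose $a^0\in\Gamma_K$ within $\delta$ of $\alpha$.

To count candidates near $a^0$, choose their supports, assign each vector to a nearest vector of $a^0$, and use a volume bound. This gives

$$
\#\{a\in\Gamma_K:d_H(a,a^0)\le r\}\le K^K\binom ps^K(1+4r/\delta)^{Ks}.
$$

For $x\ge C$, the probability that $a^0$ loses to a member of $\Gamma_K$ at distance at least $x\delta$ is therefore at most

$$
\sum_{j\ge0}\exp\{C\Lambda2^jx-c\Lambda(2^jx)^\kappa\}\le\exp(-c\Lambda x^\kappa).
$$

A similar count gives $\log\#\Gamma\le C\Lambda\log(eM/\Lambda)$. Hence $a^0$ loses to a candidate of another length with probability at most $e^{-cM}$. Since $x\delta\le2B$, this is also at most $\exp(-c\Lambda x^\kappa)$.

Outside these events, $\Delta(\widehat\alpha)\le\Delta(a^0)<x\delta$. Either $\widehat\alpha=a^0$ or one of them beats the other, so $d_H(\widehat\alpha,a^0)<x\delta$. Thus $d_H(\widehat\alpha,\alpha)\le(x+1)\delta$, which proves the first claim after adjusting constants. The second follows by taking $x\delta=b/2$ in the first. ∎

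### 5.4. Proof of Theorem 2

*Step 1: hypotheses.* Put $p'=p-K$ and $s'=\min(s-1,p')$. The Varshamov–Gilbert bounds (Massart (2007, Lemmas 4.7 and 4.10)) give a set $\mathcal V$ of at least two $s'$-sparse unit vectors, supported on the last $p'$ coordinates, with pairwise distances at least $1/2$ and

$$
\log\#\mathcal V\ge cs'\log(ep'/s')\ge c\Lambda .
$$

Let $\alpha_k^0=be_k$. Obtain $\alpha^v$ by replacing $\alpha_1^0$ with $be_1+\delta v$. For $\delta$ below a small constant, these tuples belong to $\Theta_K$ and are at least $\delta/2$ apart. We construct single-stratum laws $P_0$ and $P_v$ with these coefficients and the same design law.

*Step 2: designs at which the change can be hidden.* Given $X$, put

$$
u_k=X\alpha_k^0,\qquad u_k'=X\alpha_k^v,\qquad w=u_1'-u_1=\delta Xv,\qquad R=1+\|(U',Xv)\|,
$$

where $U'=(u_1',\ldots,u_K')$. If $K\ge N$, let $\mathcal E=\{\gamma(U')>\delta e^{C_3R}\}$, with $C_3$ chosen below. If $K<N$, let $\mathcal E$ be empty.

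On $\mathcal E$, the vectors $\Phi(u_k')$ span $\mathbb R^N$. Let $\mu$ be the least-norm solution of

$$
\Phi(u_1)=\Phi(u_1')+\sum_k\mu_k\Phi(u_k'). \tag{5.4}
$$

The constant coordinate gives $\sum_k\mu_k=0$. Since $\|\Phi(u_1)-\Phi(u_1')\|\le C\delta R^T$ and $\gamma\le\sqrt K$, we have on $\mathcal E$

$$
\|\mu\|\le CR^Te^{-C_3R},\qquad\|w\|\le\sqrt K\,Re^{-C_3R}.
$$

Relation (5.4) remains true with $\Phi$ replaced by any multi-affine function.

Under $P_0$, the labels are uniform and independent of $X$. Under $P_v$ and outside $\mathcal E$, we keep the label and error laws of $P_0$, so the responses of group 1 are translated by $w$. On $\mathcal E$, we use label probabilities $(1+\mu_k)/K$ and choose error laws for which the conditional law of $Y$ is exactly the same as under $P_0$.

*Step 3: submodel (a).* Let $\varphi$ be the $\mathcal N(0,\sigma^2/2)$ density. Let $h$ be the multiple of $\tanh$ with $\int yh(y)\varphi(y)\,dy=1$, and put $r_0=1/(2\|h\|_\infty)$. For $\|u\|_\infty\le r_0$,

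$$
G(y;u)=\prod_t\varphi(y_t)\{1+u_th(y_t)\}
$$

is a product density with mean $u$, variances at most $\sigma^2/2$ and uniformly sub-Gaussian tails. It is multi-affine in $u$.

Let $X$ have independent entries, uniform on $[-r_0/(2B),r_0/(2B)]$ in the first $K$ columns and standard normal elsewhere. Under $P_0$, give group $k$ the response density $G(\cdot;u_k)$. For large $C_3$, we have $\|w\|\le r_0/2$ and $\|\mu\|\le1/2$ on $\mathcal E$. There, (5.4) gives

$$
\frac1K\sum_kG(\cdot;u_k)=\sum_k\frac{1+\mu_k}{K}\,G(\cdot;u_k'),
$$

which defines $P_v$ on $\mathcal E$.

The function $\log G(\cdot;u)$ has a uniformly bounded Hessian and a mean-zero score. Translation by $w$ therefore costs at most $C\|w\|^2$ in Kullback–Leibler divergence.

*Step 4: submodel (b).* Let $X$ be standard Gaussian. Under $P_0$, let the errors have density $F(y)=\prod_tf(y_t)$. The variance of $f$ is $\sigma^2/2$, so centered densities below $(1+\omega)f$ have variance at most $\sigma^2$. Now define

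$$
G(y;u)=\prod_tf(y_t-u_{1t})\left\{1+\frac2\sigma(u_t-u_{1t})\operatorname{sign}(y_t-u_{1t})\right\}.
$$

This function is multi-affine in $u$, and $G(\cdot;u_1)=F(\cdot-u_1)$. Its $t$th factor may be negative, but it has integral one and first moment $u_t$. By (5.4), on $\mathcal E$,

$$
\sum_kF(\cdot-u_k)=(1+\mu_1)G(\cdot;u_1')+\sum_{k\ge2}\{F(\cdot-u_k)+\mu_kG(\cdot;u_k)\}.
$$

We show that the $k$th term on the right is $1+\mu_k$ times an admissible response density for group $k$.

Write the $t$th factor of $G(\cdot;u_k')$ as $f(y_t-u_{kt}')\{1+r_{kt}(y_t)\}$. Then $f(\cdot-u'_{kt})r_{kt}$ has zero integral and zero first moment. Also,

$$
\|r_{kt}\|_\infty\le\exp(4|u_{kt}'-u_{1t}|/\sigma)-1 .
$$

For $k=1$, this is at most $\omega$ on $\mathcal E$ when $C_3$ is large, so $G(\cdot;u_1')$ is admissible.

For $k\ge2$, put $H=\omega^{-1}\exp(4\max_k\|u_k-u_1\|/\sigma)$, so that $|r_{kt}|/H\le\omega$. Averaging over independent signs gives

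$$
\begin{aligned}
F(y-u_k)+\mu_kG(y;u_k)=\sum_{\xi\in\{-1,1\}^T}&2^{-T}\Big\{1+\mu_k\prod_t(1+\xi_tH)\Big\}\\
&\times\prod_tf(y_t-u_{kt})\Big\{1+\frac{\xi_tr_{kt}(y_t)}H\Big\}.
\end{aligned}
$$

Since $H\le\omega^{-1}e^{CR}$, a large $C_3$ ensures $\|\mu\|(1+H)^T\le\omega$ on $\mathcal E$. The weights in this sum are then positive and add up to $1+\mu_k$. Each product is a density with mean $u_k$ whose factors are within a factor $1\pm\omega$ of $f(\cdot-u_{kt})$. Taking $\xi$ as the latent type defines $P_v$ on $\mathcal E$. Condition (C2) follows by averaging over $\xi$.

Translating $F$ by $w$ costs at most $2\|w\|^2/\sigma^2$ in divergence.

*Step 5: the divergence.* In both constructions the design is log-concave and the label probabilities are at least $1/(2K)$. Thus (C1) holds for large $L$.

The conditional divergence of $P_v$ from $P_0$ is zero on $\mathcal E$. By convexity, it is at most $C\delta^2R^2$ elsewhere. The density of $(U',Xv)$ is at most $C\exp(-c\|\cdot\|^2)$, uniformly in $v$ and $\delta\le1$. If $K\ge N$, apply Lemma 1 on the shells $j\le R<j+1$ to obtain

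$$
\operatorname{KL}(P_v\|P_0)\le C\delta^2\sum_{j\ge1}j^{2+T(K+1)}e^{-c(j-1)^2}\{\delta e^{C_3(j+1)}\}^{\nu_K}\le C\delta^{\kappa_K}. \tag{5.5}
$$

If $K<N$, the final bound holds because $ER^2\le C$.

Take $\delta=c\min(1,\delta_K)$ with $c$ so small that $M\operatorname{KL}(P_v\|P_0)\le\log(\#\mathcal V)/100$. We use Theorem 2.5 of Tsybakov (2009). Suppose a null and $n\ge2$ alternatives are $2r$-separated, and their average divergence from the null is at most $t\log n$, where $0<t<1/8$. Then every estimator errs by at least $r$, under one of them, with probability at least

$$
\frac{\sqrt n}{1+\sqrt n}\Big(1-2t-\sqrt{2t/\log n}\Big).
$$

With $t=1/100$ this exceeds $2/5$, and we may take $r=\delta/4$. ∎

### 5.5. Proof of Theorem 3

Use the design and the densities $G$ from Step 3 of Section 5.4. When $T\le2$, the function $\beta\mapsto G(y;X\beta)$ is a polynomial of degree at most two. With constant label probabilities $\pi_k$, the law of the data therefore depends only on $\sum_k\pi_k\alpha_k$ and $\sum_k\pi_k\alpha_k\alpha_k^\top$.

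Take $\alpha_k=(b+B)e_k/2$ and $\pi_k=1/K$, and write $\alpha_1=\beta_0+v$ and $\alpha_2=\beta_0-v$. Replace these two vectors by $\beta_0+tv$ and $\beta_0-v/t$, with probabilities

$$
\frac{2}{K(1+t^2)}\qquad\text{and}\qquad\frac{2t^2}{K(1+t^2)} .
$$

Both moments are unchanged. For a fixed $t>1$ close to one, the new tuple belongs to $\Theta_K$ and is at distance at least $c$ from $\alpha$. All vectors involved are 2-sparse, supported on the first $K$ coordinates and of norm at most $B$. Their conditional means are thus at most $r_0$ in absolute value, as required. ∎

### 5.6. Proof of Theorem 4

Theorem 1 gives $d_H(\widehat\alpha,\alpha)=O_p(t_M^2)$, and $t_M\to0$. This proves (i). It also shows that, with probability tending to one, the constraint set contains all tuples with the true supports within $t_M/2$ of $\alpha$. We may therefore work with the fixed supports $S_k$.

By (C1) and (2.2), $\Psi_m(a)$ is a polynomial in $a$ with square-integrable coefficients in $\mathcal H^N$, and $E\Psi_m(\alpha)=0$. Let $\mathcal J$ be the derivative of $E\Psi_m$ at $\alpha$. We first prove that $\mathcal J$ is injective.

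Observe that $\det G_\alpha>0$ almost surely. Indeed, the rank of $(\Phi(u_k))_k$ is unchanged by a common translation of the $u_k$, and it equals $K$ at $K$ distinct vertices of $\{0,1\}^T$. It thus equals $K$ for almost every value of the differences $u_k-u_1$. For $u_k=X\alpha_k$, these differences have a joint density.

Put $\bar\rho(a)=E\{\rho(X,Y;a)\mid X_S\}$. Let $a\ne\alpha$ be close to $\alpha$, and let $D=\max_k\|a_k-\alpha_k\|$. Apply Lemma 3 with $a'=\alpha$, with $(b/2,2B)$ in place of $(b,B)$, and with $\eta\le1/(2L^2)$. Because $K<N$, we obtain a set $A$ with $|A|\ge c$ on which $q_z^\top\Phi_a=0$. On this set, $q_z^\top\rho=\det(G_a)\,q_z(Y)$. The determinant is a nonnegative function of $z=XV$, so (C1), (2.2) and (2.3) give

$$
C_0E\|\bar\rho(a)\|\ge E\{I(XV\in A)\det(G_a)\,q_{XV}(Y)\}\ge\frac D{2L}\int_A\det(G_a)\,dz .
$$

For any $t>0$, the last integral is at least $t\{|A|-L\,P(\det G_a\le t)\}$, again by (C1). This is bounded away from zero for a small fixed $t$ and all $a$ near $\alpha$. Hence $E\|\bar\rho(a)\|\ge c'D$ near $\alpha$, for some $c'>0$.

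Now suppose $\mathcal Jv=0$. A finite signed measure whose convolution with a Gaussian vanishes is zero. The derivative of $\bar\rho$ at $\alpha$ in direction $v$ therefore vanishes almost surely. Then $E\|\bar\rho(\alpha+tv)\|=O(t^2)$, which forces $v=0$.

By the law of large numbers, uniformly on the constraint set,

$$
\bar\Psi(a)=\bar\Psi(\alpha)+\{\mathcal J+o_p(1)\}(a-\alpha).
$$

Since $\|\bar\Psi(\widetilde\alpha)\|\le\|\bar\Psi(\alpha)\|=O_p(M^{-1/2})$, injectivity gives $\widetilde\theta-\theta=O_p(M^{-1/2})$. The minimizer is thus interior with probability tending to one. Its first-order condition yields

$$
\sqrt M(\widetilde\theta-\theta)=-M^{-1/2}\sum_m(\mathcal J^*\mathcal J)^{-1}\mathcal J^*\Psi_m(\alpha)+o_p(1).
$$

The summands are independent, identically distributed, centered and square-integrable. The central limit theorem gives the limit in (ii), with $\Sigma$ equal to their covariance. The law of large numbers, applied to the coefficients of the polynomials $\Psi_m$ and their products, gives $\widehat\Sigma\to\Sigma$. Part (iii) follows from Slutsky's theorem. ∎
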